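# GENERIC TRANSFORMERS WITH REAL-VALUED TOKENS MUST REREAD THEIR CONTEXT: THE SHARP I/O COMPLEXITY OF EXACT GENERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Transformer decoder reads its cached context in every layer for every new token. We prove that exact generation of real-valued tokens cannot avoid this traffic. Consider a decoder with $L$ layers, $H$ heads of dimension $d$, width $D=Hd$ and generic weights, which samples $N$ tokens using additive noise. An algorithm receives all the noise in advance. It has a fast memory of $M$ real words, in which it may apply arbitrary smooth functions for free. When $d\to\infty$, $D,L=o(N)$ and $D=o(M)$, the minimum number of transfers is

$$\frac{L\,(ND-M)_+^2}{2D}+o(LN^2D).$$

The lower bound holds even if only the last token is required, and it does not assume that any query or score is ever computed. Its main tool is a relative form of Ax's transcendence theorem. We use it to show that a computation on fewer words than the context, up to lower-order terms, advances the decoder by at most one layer of one token. We also extend the known rectangular matrix-multiplication lower bound for one attention call from exp–log gates to arbitrary smooth binary gates. Discrete tokens and finite precision are not covered.

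## 1 INTRODUCTION

Autoregressive decoding is commonly limited by memory bandwidth (Shazeer, 2019). When all queries are known, a block of keys can be loaded once and used for many of them, as in FlashAttention (Dao et al., 2022). During generation each query depends on the preceding outputs, and the standard decoder loads the same keys again for every token.

Sequential dependence alone does not force this cost. A linear convolutional model also feeds each output into all later ones, yet it can generate exactly in quasilinear time (Oncescu et al., 2025). An algorithm for a softmax decoder might similarly combine several steps, compress the context using the noise that is still to come, or reach the last token without forming the earlier ones. *Does the function computed by the decoder require a pass over the context at every step?*

For real-valued tokens and generic weights, we show that it does, and we find the leading constant. Tokens of this kind occur in autoregressive flows (Papamakarios et al., 2017) and in continuous chain-of-thought reasoning (Hao et al., 2024).

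Our starting point is the exp–log span theorem of Anonymous (2027). It uses Ax's theorem to locate the score differences of one attention call inside any exp–log circuit. The resulting bound is a matrix-multiplication rank, and that paper leaves heads and layers with shared inputs open. A bound on memory traffic needs a different statement, because an unlimited amount of computation can occur between two transfers. We treat that computation as one unknown smooth function and limit which exponentials it can reveal.

### 1.1 Our contributions

1. **Main result: the I/O complexity of exact generation.** Theorem 1 is a finite-size lower bound for generic multi-layer, multi-head decoders with real-valued tokens. It allows free smooth preprocessing of all but the last prompt token. For sampled tokens, Corollary 2 matches it to leading order when $d\to\infty$, $D,L=o(N)$ and $D=o(M)$. Each layer of token $n$ then costs $(nD-M)_+$ words.

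2. **Technical core: a relative Ax theorem.** Theorem 5 bounds the transcendence degree of exponentials over a differential field that has been enlarged by *all* functions of a given tuple. Proposition 8 deduces that one such enlargement advances the decoder by at most one step, unless the tuple is nearly as long as the context.

3. **Broader consequence: lower bounds for every smooth gate set.** For $N$ at least a constant multiple of $D$, generic sampling takes $\Theta(LN^2D)$ smooth binary gates (Corollary 11). One attention call has the rectangular matrix-multiplication exponent in this model too (Theorem 12).

### 1.2 Related work

Saha et al. (2026) introduced extended arithmetic circuits for Transformers. They proved an $LHN^{\omega-o(1)}$ bound for a forward pass at linear head dimension when $\omega>2$. A later preprint carries their argument to machines with branching (arXiv:2612.33089). Anonymous (2027) obtains the exponent $\omega(1,a,1)$ for one head of dimension $N^a$. We take from that paper the plan of applying Ax's theorem to a field generated by the computation.

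The I/O bounds of Saha & Ye (2024) concern one attention call and algorithms that compute its scores. We use the division of an execution into segments due to Hong & Kung (1981), but we fix no computation graph. Lower bounds for smooth computation through ranks of derivatives go back to Abelson (1980).

Bounds on decoder state are known for exact attention (Alvarez, 2026) and approximate attention (Chen et al., 2026). Haverbeck et al. (2026) study approximation after cache preprocessing, and Frandsen et al. (2001) prove bounds for online algebraic problems. In these settings the queries arrive from outside. Here every future query is determined by inputs that the algorithm already has.

**Table 1: Lower bounds for exact attention.** The last row assumes the conditions of Corollary 2 with a one-token prompt.

| Result | Task | Algorithms covered | Bound |
|---|---|---|---|
| Saha & Ye (2024) | One call, $M\ge d^2$ | Those computing the scores | $\Omega(N^2d^2/M)$ transfers |
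| Anonymous (2027) | One call, $d=\lceil N^a\rceil$ | Exp–log circuits | $N^{\omega(1,a,1)-o(1)}$ gates |
| **This work** | **Sampling real-valued tokens, generic weights** | **All smooth programs** | $\frac{L(ND-M)_+^2}{2D}+o(LN^2D)$ **transfers, tight** |

## 2 MODEL AND MEMORY-TRAFFIC LOWER BOUND

### 2.1 Model and preliminaries

We write $t_+=\max(t,0)$. For a field $F$ and a tuple $u$, $\operatorname{trdeg}_F(u)$ is the transcendence degree of $F(u)$ over $F$.

**The decoder.** Fix $L,H\ge1$, $d\ge2$, $D=Hd$ and a prompt length $1\le P<N$. The input is $z=(z_1,\dots,z_N)$ with $z_n\in\mathbb R^D$. Let $\nu(x)=x/\sqrt{\epsilon+\|x\|^2/D}$ be RMS normalization, with $\epsilon>0$. Let $\phi$ be SiLU or GELU. Let $\rho_n$ be fixed invertible matrices that are block diagonal with one block per head, such as rotary position encodings.

Layer $\ell$ maps the state $x_n^{\ell-1}$ of token $n$ to $x_n^\ell$. Omitting the layer index on the weights and intermediate vectors,

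$$q_n=\rho_nW_Q\nu(x_n^{\ell-1}),\qquad k_n=\rho_nW_K\nu(x_n^{\ell-1}),\qquad v_n=W_V\nu(x_n^{\ell-1}),$$

$$o_{nh}=\frac{\sum_{j\le n}e^{q_{nh}\cdot k_{jh}}v_{jh}}{\sum_{j\le n}e^{q_{nh}\cdot k_{jh}}},\qquad y_n=x_n^{\ell-1}+W_Oo_n,\qquad x_n^\ell=y_n+W_2\phi(W_1\nu(y_n)).$$

The subscript $h$ selects the $d$ coordinates of head $h$, and the hidden width is $4D$. The tokens are

$$x_n^0=z_n\quad(n\le P),\qquad x_n^0=W_Ex_{n-1}^L+\sigma z_n\quad(n>P). \tag{1}$$

If the constant $\sigma$ is nonzero, the later inputs are sampling noise. If $\sigma=0$, generation is deterministic. A statement holds for *generic weights* if it holds outside the zero set of a nonzero polynomial in the weights. In particular, it then holds for almost all weights.

**Smooth programs.** A program has $M$ cells of fast memory, initially empty, and unlimited slow memory. Each cell holds one real number. Slow memory initially contains $z$. It may also contain any number of $C^\infty$ functions of $z_1,\dots,z_{P-1}$.

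The program is a finite sequence of instructions. Each one loads a word, stores a word, or writes into a fast cell an arbitrary $C^\infty$ function of the fast cells. Only loads and stores are charged. Programs are nonuniform, so the weights are free constants.

We require smoothness and correctness only on some nonempty open set of inputs. This also covers algorithms of bounded length that choose instructions and addresses by sign tests. At each test, the tested function has constant sign (possibly zero) on a smaller open set, so some open set follows a single instruction sequence.

### 2.2 Memory-traffic lower bound

Let $J_n$ be the set of earlier tokens that receive their own input variables. Thus $J_n=\{j:j<n\}$ if $\sigma\ne0$, and $J_n=\{j:j<n,\ j\le P\}$ if $\sigma=0$. Put

$$e_n=n-|J_n|,\qquad b_n=(D-H)n-21D^2-2HD\,e_n. \tag{2}$$

For sampled tokens $e_n=1$, so $b_n\ge(1-1/d)nD-23D^2$.

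**Theorem 1 (Lower bound for exact generation).** *Suppose that $b_N\ge0$. For generic weights, every smooth program that computes $x_N^0$ on a nonempty open set performs at least*

$$L\sum_{n=P+1}^{N-1}(b_n-M)_+$$

*loads.*

**Corollary 2 (Sharp I/O complexity).** *Let $\sigma\neq0$, $d\to\infty$, $D,L=o(N)$ and $D=o(M)$. For generic weights, the minimum number of transfers needed to compute the last token, or all the tokens, is*

$$L\sum_{n=P+1}^{N-1}(nD-M)_+\;+\;o(LN^2D).$$

*For $P=1$ this equals $L(ND-M)_+^2/(2D)+o(LN^2D)$.*

Theorem 1 also applies to deterministic generation of $T=N-P$ tokens. If $d,T\to\infty$, $D+HT=o(P)$ and $M=o(PD)$, it gives $(1-o(1))TLPD$ loads.

### 2.3 Proof overview

A *round* is a pair $r=(n,\ell)$, and its *state* is $x_n^{\ell-1}$. We order rounds lexicographically and write $r+1$ for the next one.

We record what the program knows in a field $F$. This field contains all its computed values, all their derivatives, and everything algebraic over them. Call a vector $q$ of $d$ functions *hidden from $F$* if

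$$\beta\cdot q\notin F\qquad\text{for every nonzero }\beta\in F^d.$$

The proof alternates between two facts. First, if the queries of a round are hidden, a computation on substantially fewer than $nD$ known values leaves many exponentials of that round algebraically independent (Lemma 6). Second, if many of those exponentials are independent, the queries of the following round are hidden (Lemma 7). Hence hidden queries survive each short segment of the program, moving forward by one round.

**Why standard arguments fall short.** The input has only $ND$ coordinates, so a Jacobian-rank bound across one cut gives at most $ND$. We must charge that amount about $LN$ times. An online argument does this by withholding the next query, and a pebbling argument does it by prescribing the intermediate values. Neither is available here. Transcendence supplies the order in which the rounds must be completed.

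## 3 GENERIC WEIGHTS AND CLOSED FIELDS

Fix a round $(n,\ell)$ with $P\le n<N$, state $x$ and attention output $o$. The query of the next round has the form

$$q^+=\Psi(x,o,z_{n+1}), \tag{3}$$

where $\Psi$ is a fixed analytic map. Its last argument matters only when $\ell=L$.

**Lemma 3 (Nondegeneracy).** *Generic weights satisfy the following conditions.*

* **(G1)** *Every $W_Q,W_K,W_V$ is invertible, and no query coordinate is identically zero.*
* **(G2)** *In each layer, the Jacobian of $(k_j)_{j\in J_N}$ with respect to $z$ has full row rank at some input.*
* **(G3)** *In each map (3) and for all heads $h,h'$, the determinant of $\partial\Psi_{h'}/\partial o_h$, evaluated along the decoder, is not identically zero in $z$.*

*Proof.* All states vanish at $z=0$, so every Jacobian above has entries there that are polynomial in the weights. It suffices to make each of finitely many minors nonzero for some choice of weights.

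Take $W_Q=W_K=W_V=W_E=I$ and $W_O=W_2=0$. Every state of token $n$ is then $z_n$ if $n\le P$, and $z_P+\sigma(z_{P+1}+\dots+z_n)$ otherwise. The derivative of $\nu$ at zero is $\epsilon^{-1/2}I$. This gives (G1) and (G2).

For (G3), change $W_O$ to the matrix whose $d\times d$ blocks are all identities. At $z=0$ we get $\partial\Psi/\partial o=\epsilon^{-1/2}\rho W_O$, where $\rho$ is the position matrix of the next round. Every block of this matrix is invertible. □

Fix such weights and a point $z^\star$ in the open set where the program is correct. Replace each function by its Taylor series at $z^\star$, and work in

$$\mathcal M=\operatorname{Frac}\mathbb R[[z-z^\star]].$$

This replacement respects identities and the chain rule. The decoder is analytic on all of $\mathbb R^{ND}$, so the nonzero functions in Lemma 3 remain nonzero in $\mathcal M$.

Call a subfield $F\subseteq\mathcal M$ *closed* if it contains $\mathbb R(z)$, is stable under the coordinate derivatives $\partial_i$, and contains every element of $\mathcal M$ that is algebraic over it. The relative algebraic closure of a field stable under $\partial_i$ is again stable, as one sees by differentiating a minimal polynomial. Since $\nu$ is algebraic, a closed field that contains a state also contains its query, key and value.

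Let $F$ be closed, and let $w=(w_1,\dots,w_m)$ be power series in $F$. Define $F\langle w\rangle$ by adjoining $f(w)$ for every formal power series $f$ centered at $w(z^\star)$, and then taking the relative algebraic closure. By the chain rule, $F\langle w\rangle$ is closed. It contains the result of every smooth computation on $w$.

## 4 A RELATIVE AX THEOREM

We use the following consequence of Ax (1971, Theorem 3).

**Theorem 4 (Ax).** *Let $\Delta$ be a set of derivations of a field of characteristic zero, with common constant field $C$. Suppose that $E_i\ne0$ and $\partial E_i=E_i\,\partial s_i$ for all $\partial\in\Delta$ and $1\le i\le u$. If $s_1,\dots,s_u$ are $\mathbb Q$-linearly independent modulo $C$, then $\operatorname{trdeg}_C(s,E)\ge u$.*

Our base field contains the results of arbitrary earlier computations, so it can have infinite transcendence degree over $C$. The next theorem removes any dependence on its size. The proof takes many independent copies, a device familiar from model theory.

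**Theorem 5 (Relative Ax theorem).** *Let $F$ be closed, let $\Delta\subseteq\sum_iF\partial_i$, and let $C$ be the common constant field of $\Delta$ in $\mathcal M$. Let $s_1,\dots,s_u$ be power series and put $E_i=e^{s_i}$. Suppose that every nontrivial rational combination $f$ of the $s_i$ satisfies $\partial f\notin F$ for some $\partial\in\Delta$. Then*

$$\operatorname{trdeg}_{FC}(s,E)\ge u,$$

*where $FC$ is the compositum of $F$ and $C$.*

*Proof.* Let $t=\operatorname{trdeg}_{FC}(s,E)$. Finitely many algebraic equations witness that this degree is at most $t$. Hence some finite set $A\subset F$ satisfies $\operatorname{trdeg}_{C(A)}(s,E)\le t$.

The field $F$ has characteristic zero and is relatively algebraically closed in $\mathcal M$. The extension $\mathcal M/F$ is therefore regular, and the $k$-fold product $\mathcal M\otimes_F\dots\otimes_F\mathcal M$ is a domain. Each $\partial\in\Delta$ preserves $F$, so the Leibniz rule extends it to this product and to its fraction field. Let $C_k$ be the constant field there, and write $f^{(a)}$ for the copy of $f$ in factor $a$.

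All copies of $C$ lie in $C_k$, while all factors share $A$. Consequently,

$$\operatorname{trdeg}_{C_k}\big(s^{(1)},E^{(1)},\dots,s^{(k)},E^{(k)}\big)\le|A|+kt. \tag{4}$$

We claim that the $ku$ elements $s_i^{(a)}$ are $\mathbb Q$-linearly independent modulo $C_k$. Suppose that $\sum_af_a^{(a)}\in C_k$, where each $f_a$ is a rational combination of the $s_i$. Then $\sum_a(\partial f_a)^{(a)}=0$ for every $\partial\in\Delta$.

Choose an $F$-linear map $\pi:\mathcal M\to F$ with $\pi(1)=1$, and apply it to every tensor factor except factor $a$. This gives $\partial f_a\in F$ for every $\partial\in\Delta$. By hypothesis $f_a$ is the trivial combination, which proves the claim.

Theorem 4 and (4) now give $ku\le|A|+kt$. Since $k$ is arbitrary, $u\le t$. □

We apply this theorem to the exponentials of one round.

**Lemma 6 (Hidden queries require the keys).** *Let $F$ be closed and let $J$ be a finite set. For each head $h$, let $q_h$ be a vector of power series that is hidden from $F$. Let $k_{jh}\in F^d$, for $j\in J$, be vectors of power series whose $D|J|$ coordinates have linearly independent gradients. Let $w\in F^m$ be a tuple of power series. If*

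$$\operatorname{trdeg}_{F\langle w\rangle}\big(e^{q_h\cdot k_{jh}}:j\in J\big)\le t\qquad\text{for every }h,$$

*then $m\ge D(|J|-t-2d)$.*

*Proof.* Let $\Delta$ consist of the derivations in $\sum_iF\partial_i$ that annihilate $w$, and let $C$ be its constant field. Every $f(w)$ lies in $C$, so $F\langle w\rangle$ is algebraic over a subfield of $FC$.

Fix $h$, write $s_j=q_h\cdot k_{jh}$, and set

$$\Lambda^0=\Big\{\lambda\in\mathbb Q^J:\ \sum_j\lambda_j\,\partial s_j\in F\text{ for all }\partial\in\Delta\Big\}.$$

Choose standard basis vectors that span a complement of $\Lambda^0$, and apply Theorem 5 to the corresponding scores. All scores lie in $F(q_h)$, so

$$|J|-\dim\Lambda^0\le d+t.$$

The condition defining $\Lambda^0$ also holds on its $F$-linear span. Let $\Lambda_h$ be the subspace of that span on which $\sum_j\lambda_jk_{jh}=0$. Then $\dim_F\Lambda_h\ge|J|-t-2d$. For $\lambda\in\Lambda_h$ and $\partial\in\Delta$, the term containing $\partial q_h$ cancels, and

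$$q_h\cdot\sum_j\lambda_j\,\partial k_{jh}=\sum_j\lambda_j\,\partial s_j\in F.$$

The vector multiplying $q_h$ lies in $F^d$. Since $q_h$ is hidden, this vector is zero.

For each coordinate $a\le d$, the covector $\sum_j\lambda_j\nabla k_{jha}$ thus annihilates $\Delta$. It therefore lies in the $F$-span of $\nabla w_1,\dots,\nabla w_m$. As $h$ and $a$ vary and $\lambda$ runs through a basis of $\Lambda_h$, these covectors are linearly independent. Hence $m\ge\sum_hd\dim\Lambda_h\ge D(|J|-t-2d)$. □

## 5 FROM THE RELATIVE THEOREM TO THE TRAFFIC BOUND

We first show that one known linear combination of a next query determines almost all the current exponentials, up to a small number of parameters.

**Lemma 7 (One relation reveals a round).** *Let $r=(n,\ell)$ with $P\le n<N$. Let $F$ be a closed field containing the states of all rounds up to $r$. Suppose that some head's query in round $r+1$ is not hidden from $F$. Then there is $J\subseteq J_n$ with $|J|\ge|J_n|-3D$ such that the exponentials $E_{jh}=e^{q_{nh}\cdot k_{jh}}$ of round $r$ satisfy*

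$$\operatorname{trdeg}_F\big(E_{jh}:j\in J,\ h\le H\big)\le7D+He_n.$$

*Proof.* Drop the subscript $n$ on $q$ and $o$. Write $Z_h=\sum_{j\le n}E_{jh}$ and $p_{jh}=E_{jh}/Z_h$. By hypothesis, $\beta\cdot q^+_{h'}=\beta_0$ for some head $h'$, some nonzero $\beta\in F^d$ and some $\beta_0\in F$.

*Step 1: differentiate the relation.* Multiply the Jacobians of $\Psi_{h'}$ in its three arguments by $\beta^\top$, and call the resulting vectors $a,\gamma,a'\in\mathcal M^D$. By (G3), every block $\gamma_h$ is nonzero. For each $\partial\in\sum_iF\partial_i$,

$$\partial\beta\cdot q^+_{h'}+a\cdot\partial x+\gamma\cdot\partial o+a'\cdot\partial z_{n+1}=\partial\beta_0. \tag{5}$$

Put $\alpha_{jh}=\gamma_h\cdot(v_{jh}-o_h)$ and $g_h=\sum_{j\le n}p_{jh}\alpha_{jh}k_{jh}$. Differentiating softmax gives

$$\gamma\cdot\partial o=\sum_hg_h\cdot\partial q_h+\sum_{j\le n}\sum_hp_{jh}\big(\alpha_{jh}\,q_h\cdot\partial k_{jh}+\gamma_h\cdot\partial v_{jh}\big). \tag{6}$$

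Let $F'$ be generated over $F$ by $q^+_{h'},a,\gamma,a',o,g,Z$ and the $p_{jh}$ with $j\le n$, $j\notin J_n$. These are at most $7D+He_n$ elements. Equations (5) and (6) show that the part of the double sum with $j\in J_n$ belongs to $F'$.

*Step 2: isolate one token.* By (G1), $v_j=T_jk_j$ for a constant invertible matrix $T_j$. By (G2), we can choose $\partial$ so that $(\partial k_j)_{j\in J_n}$ is any standard basis vector. Let $\hat q_h,\hat\gamma_h\in\mathcal M^D$ be the blocks $q_h,\gamma_h$ padded with zeros. We obtain, for each $j\in J_n$,

$$\sum_hp_{jh}\,u_{jh}\in(F')^D,\qquad\text{where }u_{jh}=\alpha_{jh}\hat q_h+T_j^\top\hat\gamma_h\in(F')^D. \tag{7}$$

Let $J$ consist of the $j\in J_n$ for which $u_{j1},\dots,u_{jH}$ are linearly independent. For these tokens, solving (7) gives $p_{jh}\in F'$. Hence $E_{jh}=Z_hp_{jh}\in F'$, which proves the bound on transcendence degree.

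*Step 3: count the exceptional tokens.* Let $B=\mathbb R(q,\gamma,o)$, so that $\operatorname{trdeg}_{\mathbb R}B\le3D$. Consider the $H\times H$ minor of $(u_{j1},\dots,u_{jH})$ formed by the first row of each head block. It is a polynomial in $v_j$ over $B$, whose part of degree $H$ is

$$\prod_hq_{h1}\,(\gamma_h\cdot v_{jh}).$$

This polynomial is nonzero, because $q_{h1}\ne0$ and $\gamma_h\ne0$. For $j\in J_n\setminus J$ the minor vanishes, so $\operatorname{trdeg}_B(v_j)\le D-1$.

By (G1), (G2) and the Jacobian criterion, the coordinates of the $v_j$ with $j\in J_n$ are algebraically independent over $\mathbb R$. If there are $c$ exceptional tokens, then $cD\le3D+c(D-1)$. Thus $c\le3D$. □

Say that a closed field *stops at round $r$* if it contains the states of all rounds up to $r$, while every head's query in round $r+1$ is hidden from it.

**Proposition 8 (One round per segment).** *Suppose that $F$ stops at round $r\ge(P,1)$, and that $r+1=(n,\ell)$ with $n<N$. Let $w\in F^m$ be a tuple of power series with $m\le b_n+D$. Then some closed field containing $F\langle w\rangle$ stops at round $r+1$.*

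*Proof.* Append to $w$ all scores of round $r$. They lie in $F$, and there are at most $Hn$ of them. Call the resulting tuple $w'$. The field $F\langle w'\rangle$ contains the exponentials of round $r$. It therefore contains that round's attention output and its $4D$ feed-forward preactivations.

For each preactivation $a$, adjoin $e^a$ if $\phi$ is SiLU. If $\phi$ is GELU, adjoin $e^{-a^2/2}$ and the normal distribution function at $a$. The resulting field is stable under differentiation. Its relative algebraic closure $F^+$ is closed, contains the state of round $r+1$, and has transcendence degree at most $8D$ over $F\langle w'\rangle$.

Suppose that $F^+$ does not stop at round $r+1$. Lemma 7 gives $J\subseteq J_n$ with $|J|\ge n-e_n-3D$, whose exponentials in round $r+1$ have transcendence degree at most $7D+He_n$ over $F^+$. Over $F\langle w'\rangle$, their transcendence degree is at most $15D+He_n$.

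The queries of round $r+1$ are hidden from $F$. The keys indexed by $J$ belong to earlier tokens, so they lie in $F$, and their gradients are independent by (G2). Lemma 6, applied to $w'$, gives

$$m+Hn\ge D\,(n-e_n-18D-He_n-2d).$$

Therefore $m\ge(D-H)n-20D^2-2HDe_n=b_n+D^2$. Since $D\ge2$, this contradicts $m\le b_n+D$. □

The induction can start at any sufficiently late token that has its own input variables.

**Lemma 9 (Initial field).** *Let $\max(P,21D)\le n_0<N$, with $n_0=P$ if $\sigma=0$. Let $F$ be the smallest closed field containing all power series in $z_1,\dots,z_{n_0-1}$. Then $F$ stops at round $(n_0,1)$.*

*Proof.* Causality and (1) put the required states in $F$. Here $e_{n_0}=1$. If a query of the next round is not hidden, Lemma 7 gives a set $J$ with $|J|\ge n_0-1-3D\ge17D$, whose exponentials have transcendence degree at most $8D$ over $F$.

Let $C$ be the constant field of the $D$ derivatives with respect to $z_{n_0}$. Every element of $F$ is algebraic over $C(z_{n_0})$. The scores of the first head indexed by $J$, together with their exponentials, therefore have transcendence degree at most $9D$ over $C$.

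A nontrivial rational combination of these scores has the form $q\cdot\kappa$, where $q$ is that head's query and $\kappa\in C^d$. The vector $\kappa$ is nonzero by (G2). The Jacobian of $q$ in $z_{n_0}$ has rank $d$, by (G1) and because the derivative of $\nu$ is everywhere invertible. Hence $q\cdot\kappa\notin C$. Theorem 4 gives $|J|\le9D$, a contradiction. □

*Proof of Theorem 1.* Let $S$ be the claimed bound. We may assume that $S>0$. Let $n_0$ be the least $n\ge P$ with $b_n\ge-D$.

If $\sigma\ne0$, then $b_n$ increases in steps of $D-H$. Thus $b_n<0$ for $P<n\le n_0$. If $\sigma=0$, then $b_n$ decreases for $n\ge P+1$, and $b_P=b_{P+1}-(D-H)$. The assumption $b_N\ge0$ then gives $n_0=P$.

In both cases, $b_n\ge-D$ for $n_0\le n\le N$, and only tokens $n>n_0$ contribute to $S$. Also $n_0\ge21D$ by (2). Lemma 9 gives a field that stops at $(n_0,1)$ and contains the initial contents of slow memory.

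Suppose that the program performs at most $S$ loads. Divide its instructions into consecutive segments, one for each round $(n,\ell)$ with $n_0<n<N$ and $b_n>M$, so that this segment has at most $b_n-M$ loads. Assign no instructions to the other rounds.

Every value computed in a segment is a smooth function of at most $b_n$ earlier values. These are the $M$ words initially in fast memory and the loaded words that predate the segment. Apply Proposition 8 to each round after $(n_0,1)$ in turn. Use this tuple of earlier values when the round has a segment, and the empty tuple otherwise.

We obtain a closed field that contains every value of the program and stops at $(N-1,L)$. It contains the output $x_N^0$, and hence the queries of round $(N,1)$. These queries cannot be hidden from it, which is a contradiction. □

## 6 A MATCHING UPPER BOUND

Two savings suffice to meet the lower bound. The first is to cache one $D$-dimensional state per token and layer in place of a key and a value, as in EL-attention (Yan et al., 2021); see also Graef & Wasielewski (2025). The second is to keep a prefix of the tokens in fast memory and recompute its states when needed.

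**Proposition 10 (Upper bound).** *There is an absolute constant $c$ such that, for $M\ge cD$ and all weights, all tokens can be computed without preprocessing using at most*

$$L\sum_{n=P+1}^{N-1}(nD-M)_+\;+\;O\big(L^2ND+LP^2D^2/M\big)$$

*transfers.*

*Proof.* One round can be evaluated with $O(D)$ words of workspace. Read the earlier states of its layer one at a time, derive their keys and values, and accumulate the numerator and denominator of each head.

Process the prompt layer by layer, evaluating $\Theta(M/D)$ tokens in each pass and storing all states. This costs $O(LPD+LP^2D^2/M)$ transfers.

During generation, keep the first $p$ tokens $x_j^0$ in fast memory as they become available. Take $p=(\lfloor M/D\rfloor-c'L)_+$ for a sufficiently large constant $c'$. By causality, any state $x_j^\ell$ with $j\le p$ can be recomputed from these tokens. The recursion has depth at most $L$ and uses $O(D)$ words per level, so it needs no transfers.

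Round $(n,\ell)$ therefore loads at most $(n-p)_+D\le(nD-M)_++O(LD)$ words. Loading the noise and storing the new states costs $O(LND)$ in total. □

*Proof of Corollary 2.* We have $b_N\ge0$ for large $N$. Replacing $b_n$ by $nD$ in Theorem 1 changes the bound by at most

$$LN(HN+23D^2)=LN^2D\,(1/d+23D/N)=o(LN^2D).$$

The error term in Proposition 10 is $LN^2D\cdot O(L/N+D/M)$, which is also $o(LN^2D)$. For $P=1$, the sum over $n$ equals $(ND-M)_+^2/(2D)+O(ND)$. □

The recomputation can take time exponential in $L$. It is unnecessary when $M=o(ND)$, since $p=0$ then attains the leading term. For $P=1$ in that regime, the usual key–value decoder moves $2+o(1)$ times the optimal amount of data.

## 7 EXTENSIONS AND THE SCOPE OF THE LOWER BOUND

**Arbitrary smooth gates.** A *smooth circuit* has gates of fan-in at most two, each computing any $C^\infty$ function. This includes exp–log circuits and networks built from arithmetic and arbitrary smooth scalar activations.

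**Corollary 11 (Size of exact sampling).** *There is an absolute constant $c$ with the following property. Let $\sigma\ne0$, $P\le N/2$ and $N\ge cD$. For generic weights, the minimum size of a smooth circuit computing $x_N^0$ on a nonempty open set is $\Theta(LN^2D)$.*

*Proof.* A circuit can be run with $M=3$ and two loads per gate. Since $b_n\ge nD/2-23D^2$, Theorem 1 gives the lower bound. The usual decoder has $O(LN(ND+D^2))$ gates. □

Checking a proposed sequence of tokens is cheaper than generating it. Once all $x_n^0$ are given, the prompt algorithm of Section 6 evaluates the right-hand sides of (1) with $O(LND+LN^2D^2/M)$ transfers. For $L=H=1$ and $d=\lceil N^a\rceil$ with $0<a<1$, fast matrix multiplication evaluates them with $N^{\omega(1,a,1)+o(1)}$ gates. Generation needs $\Theta(N^{2+a})$ gates, which is polynomially more.

For a single attention call, smooth gates cannot improve the rectangular exponent either. The next theorem extends the square case of the main bound of Anonymous (2027) to every smooth gate set. As there, $\mathrm R$ denotes real tensor rank.

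**Theorem 12 (One attention call).** *Let $N\ge2$, $Q,K\in\mathbb R^{N\times d}$ and $v\in\mathbb R^N$. If a smooth circuit of size $s$ computes $o=\operatorname{softmax}(QK^\top)v$ on a nonempty open set, then $\mathrm R(\langle N,d,N-1\rangle)\le28s$.*

*Proof.* Choose a rational point of the open set at which the entries of $v$ are distinct. Add $t\sqrt{\pi_i}$ to $Q_{i1}$ and $t\sqrt{\pi_j'}$ to $K_{j1}$, using $2N$ distinct primes and a small rational $t\ne0$. The algebraic numbers $Q_i\cdot(K_j-K_1)$, for $j\ge2$, are then $\mathbb Q$-linearly independent, because $\sqrt{\pi_i\pi_j'}$ occurs in only one of them. By the Lindemann–Weierstrass theorem, their exponentials are algebraically independent. Evaluate everything below at this point.

Put $A=\operatorname{softmax}(QK^\top)$. Its entries have transcendence degree $N(N-1)$ over $\mathbb Q$. By the chain rule, the entries of $A=\partial o/\partial v$ are integer polynomials in the at most $2s$ first derivatives of the gates. Hence $N(N-1)\le2s$, and $N^2\le4s$.

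Put $G_{ij}=A_{ij}(v_j-o_i)$. Each $o_i$ is transcendental, so $v_j\ne o_i$. The equation $\sum_jG_{ij}/(v_j-o_i)=1$ shows that $o_i$ is algebraic over $\mathbb Q(G)$, and therefore so is $A$. The rows of $G$ sum to zero, so the $G_{ij}$ with $j\ge2$ are algebraically independent. Choose derivations $\delta_{ij}$ of the field $\mathbb R$ that are dual to these numbers. They annihilate all algebraic numbers, including the entries of $Q$ and $K$.

Let $\mathcal H(X,Y)$ be the mixed second derivative of $\sum_io_i$, in directions $X$ for $Q$ and $Y$ for $K$. With $\xi_{ij}=X_i\cdot K_j$ and $\eta_{ij}=Q_i\cdot Y_j$,

$$\mathcal H=\sum_{i,j}G_{ij}X_i\cdot Y_j+\sum_{i,j}G_{ij}\xi_{ij}\eta_{ij}-\sum_i\big[(G_i\cdot\xi_i)(A_i\cdot\eta_i)+(A_i\cdot\xi_i)(G_i\cdot\eta_i)\big].$$

Apply $\delta_{ij}$ to the coefficients of this bilinear form. The first sum becomes $X_i\cdot(Y_j-Y_1)$. The remaining terms land in the span of the $5N^2$ fixed rank-one forms

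$$\xi_{ab}\eta_{ab},\quad \xi_{ab}(A_a\cdot\eta_a),\quad \xi_{ab}(G_a\cdot\eta_a),\quad (A_a\cdot\xi_a)\eta_{ab},\quad (G_a\cdot\xi_a)\eta_{ab}.$$

The chain rule also expresses the matrix of $\mathcal H$ as a sum over paths in a weighted acyclic graph with at most $8s$ edges. A forward copy of the linearized circuit carries $X$, and a reversed copy carries $Y$. At most four edges per gate join the copies. Their weights are the second derivatives of that gate, multiplied by the derivative of $\sum_io_i$ with respect to its output.

The derivative of a path-sum matrix in one edge weight has rank at most one. By the Leibniz rule, all the forms $\delta_{ij}\mathcal H$ thus lie in the span of the same $8s$ rank-one forms. Altogether, $8s+5N^2\le28s$ rank-one forms span every $X_i\cdot(Y_j-Y_1)$. Setting $Y_1=0$ gives the claim. □

**Scope and open directions.** The proofs use exact real arithmetic and real-valued tokens. A discrete token is locally constant and can be guessed, so our bound does not apply to speculative decoding over a finite vocabulary (Leviathan et al., 2023). It also does not exclude quantization or approximate attention.

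The leading constant is established for $D=Hd$ with separate keys and values in each head. We have not determined it for grouped-query attention or for fixed $d$. Without sampling noise, Theorem 1 is informative only for $O(P/H)$ generated tokens. Finally, we do not settle the total size of a multi-layer forward pass on given tokens.

## 8 CONCLUSION

For generic long-context decoders that sample real-valued tokens, repeated reading of the context is required by the function being computed. In the regime of Corollary 2, each layer of token $n$ costs $(nD-M)_+$ transfers to leading order, however much smooth computation is available. Caching states and recomputing a resident prefix attain this cost.

The reason is that softmax keeps producing new transcendental quantities. Evaluating a hidden query requires nearly all the keys, and until that is done, the next query stays hidden.

## REPRODUCIBILITY STATEMENT

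There are no experiments. Beyond standard algebra and calculus, the lower bounds use only Ax's theorem and the Lindemann–Weierstrass theorem, in the forms stated above.

## AI USE STATEMENT

An AI system developed the results and wrote this paper. The proofs have not been independently or formally verified.

## REFERENCES

H. Abelson. Lower bounds on information transfer in distributed computations. *Journal of the ACM*, 27(2), 1980.

R. J. Alvarez. Prediction is not a sufficient memory state. arXiv:2610.13881, 2026.

Anonymous. Exact softmax attention has the rectangular matrix-multiplication exponent in extended arithmetic circuits. Submitted to ICLR, 2027.

J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93(2):252–268, 1971.

J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova, and B. Prokhorov. Towards tight bounds for streaming attention. arXiv:2606.07205, 2026.

T. Dao, D. Fu, S. Ermon, A. Rudra, and C. Ré. FlashAttention: Fast and memory-efficient exact attention with IO-awareness. *NeurIPS*, 2022.

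G. S. Frandsen, J. P. Hansen, and P. B. Miltersen. Lower bounds for dynamic algebraic problems. *Information and Computation*, 171(2), 2001.

N. Graef and A. Wasielewski. Slim attention. arXiv:2503.05840, 2025.

S. Hao et al. Training large language models to reason in a continuous latent space. arXiv:2412.06769, 2024.

L. Haverbeck, C. Amo Alonso, A. F. Posada-Moreno, S. Trimpe, and M. Pavone. Efficiently approximating attention is hard. arXiv:2609.37261, 2026.

J.-W. Hong and H. T. Kung. I/O complexity: The red-blue pebble game. *STOC*, 1981.

Y. Leviathan, M. Kalman, and Y. Matias. Fast inference from Transformers via speculative decoding. *ICML*, 2023.

C.-A. Oncescu, S. Purandare, S. Idreos, and S. Kakade. Flash Inference: Near linear time inference for long convolution sequence models and beyond. *ICLR*, 2025.

G. Papamakarios, T. Pavlakou, and I. Murray. Masked autoregressive flow for density estimation. *NeurIPS*, 2017.

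B. Saha, Y. Xu, C. Ye, and H. Yu. On the computational hardness of Transformers. *STOC*, 2026. arXiv:2603.11332.

B. Saha and C. Ye. I/O complexity of attention, or how optimal is FlashAttention? *ICML*, 2024. arXiv:2402.07443.

N. Shazeer. Fast Transformer decoding: One write-head is all you need. arXiv:1911.02150, 2019.

*Transformers are hard for machines, not only for circuits.* arXiv:2612.33089, 2026.

Y. Yan et al. EL-Attention: Memory efficient lossless attention for generation. *ICML*, 2021.
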